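# The Limits of Design-Aware and Adaptive Sketching in Sparse High Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Guhaniyogi and Scheffler (2021) compress a regression with $n$ records and $p$ features to $m$ rows, and obtain the squared contraction rate $s\log p/m$ for an $s$-sparse coefficient. We ask how much a better sketch can gain. Its rows may depend on the whole feature matrix and on all previously sketched responses. Errors are standard Gaussian, and $s\log(ep/s)\ll m\le\min(n,p)$.

For a standard Gaussian design with $p/n\to\infty$ and a fixed number $r\ge2$ of rounds, we prove that the minimax squared error, in probability, is
$$(2+o(1))\,s\max\Big\{\frac{\log(p/s)}{n},\ \frac{\log(p/n)+\log^{(r)}(p/s)}{m}\Big\},$$
where $\log^{(r)}$ is the $r$-fold iterated logarithm. No number of rounds removes the term $\log(p/n)$. For this design we also find the optimal order at every ratio $p/n$.

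For every design with bounded entries and sparse eigenvalues bounded below, two rounds attain the order of the displayed expression with $r=2$. Over this class of designs, and for $m=o(n)$, the rate $s\log p/m$ is therefore optimal when $p\ge n^{1+c}$ and improvable when $p\le n^{1+o(1)}$. The lower bounds apply to all posteriors. The upper bounds use point estimators that are not claimed to run in polynomial time.

## 1 Introduction

Many applications have both a large number of records and a large number of features. The standard model for them is
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$
where $X$ is $n\times p$ and $\beta$ has at most $s$ nonzero entries. Posterior sampling is expensive when both dimensions are large. Guhaniyogi and Scheffler (2021), henceforth GS, therefore fit a shrinkage prior to the sketch $(\Phi X,\Phi y)$, where $\Phi$ is an $m\times n$ Gaussian matrix. Their Theorem 3.1 gives the contraction rate $\sqrt{s\log p/m}$, so the sketch is worth about $m$ records. The same replacement of $n$ by $m$ appears in later work (Halverson et al., 2026).

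A Gaussian sketch ignores the data. One could instead study $X$, release a few rows, and choose the next rows in view of the outcome. This article determines what such freedom is worth.

The answer comes from a geometric fact. In a random design, a subspace of dimension $m$ can be unusually well aligned with only $O(n)$ of the columns. Until a signal has been located among that many candidates, it is measured no better than by a Gaussian sketch. After that, the sketch can be focused on it. So when $p\gg n$, the logarithm in the rate measures the search from $p$ candidates down to $n$, rather than down to $s$.

One consequence is a threshold for sketching without loss. For a Gaussian design with $p/n\to\infty$, under a mild sparsity condition, the full-data error is attainable with its exact constant if and only if
$$m\ge(1-o(1))\,n\,\frac{\log(p/n)}{\log(p/s)}.$$

Several earlier results are close to ours. Pilanci and Wainwright (2016) prove lower bounds for data-oblivious sketches, and Mai et al. (2023) find the optimal size of oblivious sketches that preserve the sparse least squares objective. Candès and Davenport (2013) treat arbitrary nonadaptive measurements, and their theorem already gives the order of our one-round lower bound. The full-data benchmark $2s\log(p/s)/n$ for Gaussian designs is due to Su and Candès (2016).

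For adaptive measurements, the bound of Arias-Castro et al. (2013) uses only the total measurement energy. Here it gives order $s/m$ when $p\ge n$, which leaves a gap of $\log p$. An energy argument cannot close this gap, since under an energy constraint alone adaptivity does remove $\log p$ (Malloy and Nowak, 2014). Davenport et al. (2016) restrict the measurements to a finite ensemble, and their lower bound also has no logarithm. Our proof starts from the coordinatewise testing argument of Arias-Castro et al. It adds a uniform bound on how many columns can receive extra energy, and stops each test just before its column does.

The screening idea in our upper bounds comes from distilled sensing (Haupt et al., 2011, 2012) and adaptive sparse recovery (Indyk et al., 2011). Kamath and Price (2019) study limited rounds in sparse recovery, and iterated logarithms occur in batched bandits (Agarwal et al., 2017). Those models have no regression design between the measurement and the signal. To our knowledge, the factor $\log(p/n)$, the exact constants for $r$ rounds, and the two-round bound for general designs are new.

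Section 2 defines the class of sketches and constructs one. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Sketching the Response Vector and Feature Matrix in Rounds

An *$r$-round sketch* chooses at most $m$ vectors $\phi_t\in\mathbb R^n$ in at most $r$ batches and observes $\tilde y_t=\phi_t^\top y$. The size and rows of a batch may depend on $X$, on independent randomness, and on the responses from earlier batches. We write $r=\infty$ when the number of batches is unrestricted. An estimator is any randomized function of $(X,\Phi,\Phi y)$. The sketch of GS has $r=1$.

The only restriction is that $y$ is accessed through the $m$ sketched responses. Some such restriction is necessary, since a row chosen with knowledge of $y$ could encode a full-data estimate. It also excludes methods that retain $X^\top y$ or reread $y$ (Ahfock et al., 2021; Pilanci and Wainwright, 2016).

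Our constructions share one operation. Let $z=W\beta+\zeta\in\mathbb R^k$ be an affine function of $y$, with $W$ known. Each linear functional of $z$ costs one row. To *refine $z$ with parameter $q$*, draw independent $q\times k$ standard Gaussian matrices $A_1,A_2$, spend $2q$ rows on $A_1z$ and $A_2z$, and set
$$\check\beta\in\arg\min_{\|b\|_0\le s}\|A_1(z-Wb)\|,\qquad \hat z=W\check\beta+q^{-1}A_2^\top A_2(z-W\check\beta).\tag{2}$$

For Gaussian designs we use the following procedure. The Appendix specifies the threshold $\lambda$, the number of rounds $R$, and the budgets $q_0,m_1,q_2,\dots,q_R$. Reading one record costs one row. In these steps $W$ is the restriction to the coordinates being refined.

**Step 1.** Read $q_0$ records, and let $\beta^0$ be their least squares fit among $s$-sparse vectors. For a set $I$ of other records, define
$$T(I)=\beta^0+|I|^{-1}X_{I\cdot}^\top(y_I-X_{I\cdot}\beta^0).$$
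Let $T^*$ be this statistic for all the other $n-q_0$ records. It is a debiased estimate in the style of Zhang and Zhang (2014), and is not observed in full.

**Step 2.** In the same round, if $p\ge n$, read a set $I$ of $m_1$ further records and put $T^{(1)}=T(I)$. If $p<n$, obtain $T^{(1)}$ by refining $T^*$ with parameter $\lfloor m_1/2\rfloor$. Keep $K_1=\{j:|T^{(1)}_j|>\lambda\}$.

**Step 3.** In round $i=2,\dots,R$, observe $T^*_{K_{i-1}}$ exactly if $|K_{i-1}|\le q_i$, and otherwise refine it with parameter $q_i$. Call the result $T^{(i)}$. Keep $K_i=\{j\in K_{i-1}:|T_j^{(i)}|>\lambda\}$.

**Step 4.** Return $\hat\beta_j=T_j^{(R)}$ for $j\in K_R$, and $\hat\beta_j=0$ otherwise.

## 3 Minimax Properties of the Sketching Approach

### 3.1 Notations

The quantities $p,m,s$ depend on $n$, and limits are taken as $n\to\infty$. The columns of $X$ are $x_1,\dots,x_p$, and $\|\cdot\|$ is the Euclidean norm. Put
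$$\ell=\ell_1=\log(p/s),\quad \ell_{i+1}=\log\ell_i,\quad \ell_\infty=0,\quad a=\log(e+p/n),\quad \nu=\min(1,p/n).$$
For fixed $r\in\{1,2,\dots,\infty\}$, define
$$L_r=\min(\ell,\ a+\ell_r),\qquad \theta_r^2=2s\max\Big\{\frac{\ell}{n},\ \frac{\nu L_r}{m}\Big\}.\tag{3}$$
We write $\log^*p$ for the number of logarithms needed to bring $p$ below $1$.

A sequence $\rho_n$ is *attainable in $r$ rounds* if some $r$-round sketches and estimators satisfy
$$\sup_{\|\beta\|_0\le s}P_\beta(\|\hat\beta-\beta\|>\rho_n)\to0.$$
It is *out of reach in $r$ rounds* if this supremum tends to $1$ for all $r$-round sketches and estimators. For a random design, $P_\beta$ includes the randomness of $X$. Procedures may use $s$.

### 3.2 Assumptions, Framework and the Main Results

Every result assumes model (1) and the following condition.

**(S)** $s\log(ep/s)=o(m)$ and $m\le\min(n,p)$.

This corresponds to Assumption (C) of GS, but does not require $m=o(n)$. It implies $\ell\to\infty$ and $\log p=o(m)$. We begin with the lower bound.

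**Theorem 3.1.** *Assume (S). Let the entries of $X$ be independent standard normal variables, or independent uniform signs. Fix $r\in\{1,2,\dots,\infty\}$.*

*(a) If $p/n\to\infty$, then $(1-\delta)\theta_r$ is out of reach in $r$ rounds for every $\delta>0$.*

*(b) At any ratio $p/n$, the sequence $\theta_r/\omega_n$ is out of reach in $r$ rounds whenever $\omega_n\to\infty$.*

*Both statements also hold conditionally on $X$, for $X$ in a set of probability tending to one.*

A posterior draw is a randomized estimator. Hence, if $\rho_n$ is out of reach, every posterior $\Pi_n$ computed from the sketch satisfies
$$\sup_{\|\beta\|_0\le s}\mathbb E_\beta\,\Pi_n\{b:\|b-\beta\|>\rho_n\}\to1,$$
whatever the prior or working likelihood. The next theorem shows that the bound is tight.

**Theorem 3.2.** *Assume (S), and let $X$ have independent standard normal entries. Fix $r\in\{1,2,\dots,\infty\}$. If $r=\infty$, assume also that $s\ell\log^*p=o(m)$.*

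*(a) Suppose that $r<\infty$ or $p/n\to\infty$. If $p\ge n$, then $(1+\delta)\theta_r$ is attainable in $r$ rounds for every $\delta>0$. At any ratio $p/n$, the sequence $C\theta_r$ is attainable, with $C$ an absolute constant.*

*(b) If $r=\infty$, then $\omega_n\theta_\infty$ is attainable whenever $\omega_n\to\infty$.*

*When $r=\infty$, the procedure uses $O(\log^*p)$ rounds.*

Thus $\theta_r$ is the minimax rate, and its constant is exact when $p/n\to\infty$. With unrestricted rounds,
$$\theta_\infty^2\asymp\frac{s\log(p/s)}{n}+\frac{s\log(1+p/n)}{m}.$$
Comparing the two terms of (3) gives the threshold announced in the Introduction.

**Corollary 3.3.** *Assume (S), a standard Gaussian design, $p/n\to\infty$ and $s\ell\log^*p=o(m)$. With unrestricted rounds, $(1+\delta)\sqrt{2s\ell/n}$ is attainable for every $\delta>0$ if and only if*
$$\liminf\frac{m\log(p/s)}{n\log(p/n)}\ge1.$$

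For example, let $p\sim n^{3/2}$ and $s\sim n^{1/4}$. Two rounds with $m\sim0.4n$ lose nothing asymptotically. Every one-round sketch of that size has minimax squared error at least $2.5-o(1)$ times the full-data value.

The theorem of GS concerns fixed designs. Their Assumption (A) bounds the entries by one, and their Assumption (D) bounds sparse eigenvalues from below. An improvement is available under these conditions as well, with (D) taken uniformly over supports.

**Theorem 3.4.** *Assume (S) and fix $\eta>0$. Let $X$ be any design with $\|x_j\|^2\le n$ for all $j$, and $\|Xv\|^2\ge\eta n\|v\|^2$ for all $2s$-sparse $v$. Then $C\theta_2/\eta$ is attainable in two rounds, with $C$ an absolute constant.*

No incoherence condition or upper bound on sparse eigenvalues is needed.

These results settle when the rate of GS can be improved over their class of designs. Let $m=o(n)$.

- Suppose $p\ge n^{1+c}$ for some $c>0$. Then $\theta_\infty^2\asymp s\log p/m$. Sign designs satisfy (A), and satisfy (D) with probability tending to one (Vershynin, 2010, Theorem 5.65). By Theorem 3.1, no sketch or prior improves the order of the rate.
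- Suppose $p\le n^{1+o(1)}$. Then $\theta_2^2=o(s\log p/m)$, so Theorem 3.4 improves the rate for every design that it covers.

All the numerical examples in GS have $p/n\le10$.

## 4 Conclusion

For Gaussian designs with $p/n\to\infty$, knowing the design does not help a one-round sketch, even in the constant. Further rounds reduce $\log(p/s)$ to $\log(p/n)$, and no further. The second round gives most of this gain. For general designs, two rounds already attain the best possible worst-case order once $p\ge n(\log p)^c$ for some $c>0$.

Some questions remain open. We do not determine the exact constant when $p/n$ is bounded. We do not know whether extra rounds remove the $\log\log$ term for every design in Theorem 3.4. Our estimators search over supports, and we have not shown that a horseshoe posterior attains the same rates.

## Appendix

Constants $c,C$ are absolute unless subscripted by a parameter, and $n$ is large. "With high probability" means with probability tending to one, uniformly in $\beta$. We use
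$$\nu e^a/4\le p/n\le\nu e^a.\tag{4}$$

**Lemma A.1.** *Let $X$ be as in Theorem 3.1, let $\log p=o(m)$, and fix $\delta>0$. With high probability, for every orthogonal projection $H$ of rank at most $m$ and every $g\ge1$,*
$$\#\{j:\|Hx_j\|^2>g(1+\delta)m\}\le C_\delta n/g.$$

*Proof.* Let $U$ be $n\times m$ with $\|U\|_{op}\le1$, and let $\gamma\sim N(0,I_m)$ be independent of $X$. Since $\mathbb Ee^{v^\top x_j}\le e^{\|v\|^2/2}$, for $0\le t<1/2$ we have
$$\mathbb Ee^{t\|U^\top x_j\|^2}=\mathbb Ee^{\sqrt{2t}\,\gamma^\top U^\top x_j}\le\mathbb Ee^{t\|\gamma\|^2}.$$
So for a set $K$ of $k$ columns, the Chernoff bound for $\chi^2_{mk}$ applies (Laurent and Massart, 2000, Lemma 1):
$$P\big(\|U^\top X_K\|_F>\sqrt{mk}+\sqrt{2h}\big)\le e^{-h}.$$

The operator norm ball has a $\kappa$-net of size at most $(3/\kappa)^{mn}$. The supremum of the seminorm $U\mapsto\|U^\top X_K\|_F$ over the ball is at most $(1-\kappa)^{-1}$ times its maximum over the net. Take $h=mn\log(3/\kappa)+2k\log p$. A union bound over the net and all $K$ fails with probability at most $\sum_{k\ge1}p^{-k}\to0$. For $\kappa$ small enough, we obtain for all $H$ and $K$
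$$\|HX_K\|_F\le\sqrt{(1+\delta/2)mk}+C_\delta\sqrt{mn}.$$
Applied to the set in the statement, this gives $\sqrt{gk}\,(\sqrt{1+\delta}-\sqrt{1+\delta/2})\le C_\delta\sqrt n$. ∎

**Lemma A.2.** *Let $X$ be deterministic, let $\ell\to\infty$, and fix $r\in\{1,2,\dots,\infty\}$. Suppose that sequences $\bar E>0$ and $\alpha\to\infty$ satisfy*
$$\#\{j:\|Hx_j\|^2>g\bar E\}\le pe^{-\alpha}/g\tag{5}$$
*for all $g\ge1$ and all orthogonal projections $H$ of rank at most $m$. Put $L=\min(\ell,\alpha+\ell_r)$. Then $(1-\delta)\sqrt{2sL/\bar E}$ is out of reach in $r$ rounds for every $\delta>0$.*

*Proof.* Orthonormalize the rows in order. This preserves the rounds and the information observed. Replace redundant rows by zero, pad the last round with zero rows to reach $m$, and give each zero row an independent $N(0,1)$ response.

By induction, given the past, the projection of $\varepsilon$ orthogonal to the earlier rows is standard Gaussian on that subspace. Hence $\tilde y_t=\phi_t^\top X\beta+\xi_t$, where $\xi_t$ is $N(0,1)$ given the past. Define the energy spent on column $j$ by
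$$E_j(t)=\sum_{u\le t}(\phi_u^\top x_j)^2.$$
It is determined before $\tilde y_t$ is observed. It equals $\|Hx_j\|^2$ for a projection $H$ of rank at most $m$, so (5) applies along every path.

*The prior.* Fix $\delta\in(0,1/2)$ and define $\mu>0$ by $\mu^2\bar E/2=(1-2\delta)L$. Let $S$ be a uniform set of size $s$, and let $J$ be a uniform element of $S$. Under $P$ take $\beta=\mu1_S$. Under $Q$ take $\beta=\mu1_{S\setminus\{J\}}$.

Let $\hat S=\{j:|\hat\beta_j|>\delta\mu\}$, replaced by the empty set if its size exceeds $s(1+\delta^{-2})$. In either case, under $P$,
$$\|\hat\beta-\beta\|^2\ge(1-\delta)^2\mu^2|S\setminus\hat S|.$$
We have $\mathbb E_P|S\cap\hat S|=sP(J\in\hat S)$. By Markov's inequality, and since $\delta$ is arbitrary, it suffices to prove $P(J\in\hat S)\to0$.

Under $Q$, given $S\setminus\{J\}$ and everything the procedure sees, $J$ is uniform on $p-s+1\ge p/2$ indices. Thus, for $g\ge1$,
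$$Q(E_J(m)>g\bar E)\le2e^{-\alpha}/g,\qquad Q(J\in\hat S)\le C_\delta e^{-\ell}.\tag{6}$$

*Change of measure.* Let $\mathcal F_t$ be generated by $S$, $J$, the procedure's randomness and the first $t$ responses. Let $\tau\le m$ be a stopping time, and let $A\in\mathcal F_\tau$ be an event on which $E_J(\tau)\le g\bar E$, where $g\ge1$. We claim that
$$P(A)\le e^{(1-\delta)gL}Q(A)+2/(\delta^2L).\tag{7}$$

Under $P$, the log likelihood ratio on $\mathcal F_t$ is $\mu M_t+\mu^2E_J(t)/2$, where $M_t=\sum_{u\le t}(\phi_u^\top x_J)\xi_u$. Stop this martingale just before $E_J$ exceeds $g\bar E$, which is allowed because $E_J$ is predictable. Its variance is then at most $g\bar E$. By Doob's inequality, the stopped process $\mu M_t$ exceeds $\delta gL$ with probability at most $\mu^2g\bar E/(\delta gL)^2\le2/(\delta^2L)$. On the rest of $A$, the log likelihood ratio at time $\tau$ is at most $(1-\delta)gL$. This proves (7). Note that $L\to\infty$.

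*Case 1: $\alpha\ge(1-\delta/2)L$.* This case always holds when $r=\infty$. Let $\tau$ be the last $t\le m$ with $E_J(t)\le\bar E$. It is a stopping time by predictability. The event $\{\tau<m\}\cup\{\tau=m,\ J\in\hat S\}$ lies in $\mathcal F_\tau$. By (6) and (7),
$$P(J\in\hat S)\le e^{(1-\delta)L}(2e^{-\alpha}+C_\delta e^{-\ell})+o(1)\to0.$$

*Case 2: $\alpha<(1-\delta/2)L$.* Now $r$ is finite, and $L\le\alpha+\ell_r$ gives $L\le2\ell_r/\delta$. Put
$$g_1=1,\qquad g_2=e^{(1-\delta/2)L-\alpha},\qquad g_{i+1}=e^{g_iL}\quad(i\ge2).$$
We claim that $g_iL\le\ell_{r-i+1}/2$ for $2\le i\le r$. For $i=2$, this follows from $g_2\le\ell_{r-1}e^{-\delta L/2}$. If it holds for some $i<r$, then $g_{i+1}L\le L\sqrt{\ell_{r-i}}\le\ell_{r-i}/2$, because $L=O(\log\ell_{r-i})$. In particular $g_rL\le\ell$, which also holds for $r=1$.

Let round $i$ end at time $\tau_i$, and define
$$A_0=\{E_J(\tau_1)>\bar E\},\qquad A_r=\{E_J(\tau_r)\le g_r\bar E,\ J\in\hat S\},$$
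$$A_i=\{E_J(\tau_i)\le g_i\bar E,\ E_J(\tau_{i+1})>g_{i+1}\bar E\}\qquad(1\le i<r).$$
These events cover $\{J\in\hat S\}$. Each round is chosen before its responses are seen, so $A_0\in\mathcal F_0$ and $A_i\in\mathcal F_{\tau_i}$. Therefore (6) and (7) give
$$P(A_0)\le2e^{-\alpha},\qquad P(A_r)\le C_\delta e^{-\delta\ell}+o(1),$$
$$P(A_i)\le2e^{(1-\delta)g_iL-\alpha}/g_{i+1}+o(1)\le2e^{-\delta L/2}+o(1)\qquad(1\le i<r).$$
Since $r$ is fixed, the sum tends to zero. ∎

For the upper bounds, say that $Z$ has *exponent $h$ at level $\lambda$* if $P(|Z|>t\lambda)\le2e^{-ht}$ for all $t\ge1$. Put $\psi(x)=x^21\{|x|>1\}$. Since $\psi$ increases with $|x|$,
$$\psi\Big(\frac{x+x'}{\lambda+\lambda'}\Big)\le\psi(x/\lambda)+\psi(x'/\lambda').\tag{8}$$
Let $\|Z\|_{(2s)}$ be the Euclidean norm of the $2s$ coordinates of $Z$ that are largest in absolute value.

**Lemma A.3.** *Let $Z$ be a random vector with at most $p$ coordinates, possibly dependent.*

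*(i) If $Z_j$ has exponent $h\ge1$ at level $\lambda$, then $\mathbb E\psi(Z_j/\lambda)\le10e^{-h}$.*

*(ii) If every $Z_j$ has exponent $2\ell$ at level $\lambda$, then $\|Z\|_{(2s)}^2\le3s\lambda^2$ with high probability.*

*(iii) Suppose $\mathbb Ee^{nZ_j^2/8}\le C$ for all $j$, and $L\to\infty$. With high probability, $\|Z_K\|^2\le8k\{L+\log(p/k)\}/n$ whenever $|K|\le k\le p$.*

*Proof.* For (i), the expectation is at most $2e^{-h}+\int_1^\infty4te^{-ht}dt\le10e^{-h}$.

For (ii), we have $\|Z\|_{(2s)}^2\le\lambda^2\{2s+\sum_j\psi(Z_j/\lambda)\}$, and the sum has mean at most $10se^{-\ell}$.

For (iii), Markov's inequality gives $\sum_je^{nZ_j^2/8}\le pe^L$ with high probability. Jensen's inequality then gives the claim for $k=|K|$, and the bound increases with $k$ on $(0,p]$. ∎

We also need an embedding bound. The singular values of a $q\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010, Corollary 5.35). Take $t=3\sqrt{s\ell}$ and use $\binom ps\le e^{s(\ell+1)}$. On any $\binom ps$ fixed subspaces of dimension at most $s+1$, a standard Gaussian matrix $A$ with $q$ rows then satisfies
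$$\big|\,\|Av\|/\sqrt q-\|v\|\,\big|\le4\sqrt{s\ell/q}\,\|v\|,\tag{9}$$
except with probability $2e^{-3s\ell}$.

**Lemma A.4.** *In (2), let $z=W\beta+\zeta$ be fixed and $q\ge64s\ell$. Outside an event of probability $2e^{-3s\ell}$, the following holds conditionally on $A_1$. For every vector $u$ and every $w\ge\|u\|^2\|\zeta\|^2$, the error $u^\top(\hat z-z)$ has second moment at most $18w/q$, and has exponent $cq\min(\lambda^2/w,1)$ at each level $\lambda$.*

*Proof.* The vectors $z-Wb$ with $\|b\|_0\le s$ lie in $\binom ps$ subspaces of dimension at most $s+1$. By (9), the residual $v=z-W\check\beta$ satisfies $\|v\|\le3\|\zeta\|$.

The error is an average of $q$ independent copies of $(\gamma^\top u)(\gamma^\top v)-u^\top v$, with $\gamma$ standard Gaussian. Each copy has mean zero, variance at most $18w$, and subexponential norm at most $C\sqrt w$. Bernstein's inequality (Vershynin, 2010, Proposition 5.16) bounds the tail at $t\lambda$ by
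$$2\exp\{-cq\min(t^2\lambda^2/w,\ t\lambda/\sqrt w)\}.$$
For $t\ge1$, the minimum is at least $t\min(\lambda^2/w,1)$. ∎

**Lemma A.5.** *Let $X$ be standard Gaussian and $s\ell=o(q_0)$. Let $I$ be a fixed set of $N\to\infty$ records not read in Step 1. Conditionally on $\beta^0$ and the residuals on $I$, and on an event of high probability, $T(I)-\beta$ is Gaussian with mean of norm at most $N^{-1/2}$ and covariance at most $(1+o(1))I_p/N$.*

*Proof.* On the first $q_0$ records, $y-Xb=[X,\varepsilon](\beta-b,1)$, and $[X,\varepsilon]$ is standard Gaussian. By (9), $v=\beta-\beta^0$ satisfies $\sigma^2:=1+\|v\|^2=1+o(1)$ with high probability.

Given $\beta^0$, the residual vector $u=X_{I\cdot}v+\varepsilon_I$ is $N(0,\sigma^2I_N)$. Write $X_{I\cdot}=uv^\top/\sigma^2+G$. The matrix $G$ is independent of $u$ and has independent $N(0,I_p-vv^\top/\sigma^2)$ rows. Then
$$T(I)-\beta=\Big(\frac{\|u\|^2}{N\sigma^2}-1\Big)v+\frac{G^\top u}{N}.$$
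The bracket is $O_P(N^{-1/2})$ and $\|v\|=o_P(1)$. Given $u$, the last term is centered Gaussian with covariance at most $\|u\|^2I_p/N^2$. ∎

### Proof of Theorem 3.1

We apply Lemma A.2, choosing $(\bar E,\alpha)$ for each $n$ according to which term of (3) is larger.

Suppose the first term is larger. With high probability, $\|x_j\|^2\le(1+\delta)n$ for all $j$, since $\log p=o(n)$. So (5) holds with $\bar E=(1+\delta)n$ and $\alpha=\ell$, which gives $L=\ell$.

Suppose the second term is larger. For (a), Lemma A.1 gives (5) with
$$\bar E=(1+\delta)m,\qquad \alpha=\log\{p/(C_\delta n)\}=a-O(1).$$
Then $\nu=1$ and $L=(1-o(1))L_r$. Since $\delta$ is arbitrary, (a) follows.

For (b), use Lemma A.1 with $\delta=1$ and with $g\omega_n/\nu$ in place of $g$. By (4), condition (5) holds with
$$\bar E=2\omega_nm/\nu,\qquad \alpha=a+\log(c\omega_n).$$
Then $L\ge L_r$, so $c\theta_r/\sqrt{\omega_n}$ is out of reach. This exceeds $\theta_r/\omega_n$ for large $n$. ∎

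### Proof of Theorem 3.2

*Parameters.* Take $L=L_r$ in (a), and $L=\min(\ell,a+\omega_n)$ in (b). In both cases $L\to\infty$ and $L_r\le L\le\ell$. Fix $\delta\in(0,1/4]$ and put
$$\mu^2=2C_1\max(\ell/n,\ \nu L/m),\qquad\lambda=(1+2\delta)\mu.$$
If $p\ge n$, take $C_1=1$. If $p<n$, take $\delta=1/4$ and let $C_1$ be a large absolute constant. We will show that
$$\|\hat\beta-\beta\|\le(1+2\delta+o_P(1))\,\mu\sqrt s.\tag{10}$$
This gives (a). It also gives (b), since there $L\le(1+\omega_n)L_\infty$.

Let $B_1=L$ and $B_{i+1}=3B_ie^{B_i-a}$. Let $R$ be the first index with $B_R\ge\ell$. If $R>1$, then $B_1\ge a+\ell_r$, and so
$$B_{i+1}\ge3B_i,\qquad B_{i+1}-a\ge e^{B_i-a}.$$
It follows that $R\le r$, that $R=O(\log^*p)$, and that $R\le2+\log\ell$.

For $2\le i\le R$, set $q_i=\lceil m/B_{i-1}+C_0s\ell\rceil$, with $C_0\ge64$ a large absolute constant. The assumptions give $\sum_{i\ge2}q_i=o(m)$. Choose $q_0$ with $s\ell=o(q_0)$ and $q_0=o(m)$. Then
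$$m_1=m-q_0-2\sum_{i\ge2}q_i=(1-o(1))m.$$

*The full-data statistic.* Let $S$ be the support of $\beta$, and put $\zeta=T^*-\beta$. By Lemma A.5, each $\zeta_j$ conditionally has exponent $(1+\delta)\ell$ at level $(1+\delta)\mu$. Hence, with high probability:

- $N^*:=\sum_j\psi\big(\zeta_j/((1+\delta)\mu)\big)\le se^{-\delta\ell/2}$;
- $\|\zeta\|^2\le3p/n$;
- the conclusion of Lemma A.3(iii) holds for $\zeta$.

Also $\|\zeta_S\|^2=O_P(s/n)=o_P(s\mu^2)$.

*The lists.* With $K_0=\{1,\dots,p\}$, define
$$N_i=\sum_{j\in K_{i-1}\setminus S}\psi(T^{(i)}_j/\lambda),\qquad k_i=pe^{-(1+\delta)B_i}.$$
Note that $|K_i|\le s+N_i$. We prove that, with high probability,
$$N_i\le N^*+se^{-\ell}+k_i\qquad\text{for all }i\le R.\tag{11}$$

Consider round one. If $p\ge n$, Lemma A.5 gives each $T^{(1)}_j-\beta_j$ exponent $(1+2\delta)L$ at level $\lambda$. Lemma A.3(i) and Markov's inequality give $N_1\le k_1$ with high probability.

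If $p<n$, apply Lemma A.4 with $w=3p/n$. For large $C_1$, each $T^{(1)}_j-T_j^*$ has exponent $3L$ at level $\delta\mu$. Then (8) gives $N_1\le N^*+k_1$ with high probability. In both cases,
$$\|(T^{(1)}-\beta)_S\|^2=O_P(s\nu/m+s/n)=o_P(s\mu^2).$$

Now suppose (11) holds at some $i<R$, so that $|K_i|\le2s+k_i$. Condition on the data and the earlier rounds. Put $\Delta^{(i+1)}=T^{(i+1)}-T^*$ on $K_i$, and zero elsewhere. If $|K_i|\le q_{i+1}$, this vector vanishes.

Otherwise $|K_i|>4s$, so $|K_i|\le2k_i$. By Lemma A.3(iii) and (4),
$$w:=\|\zeta_{K_i}\|^2\le C\nu B_ie^{a-(1+\delta)B_i}.$$
Since $q_{i+1}\ge m/B_i$, we obtain, uniformly in $i$,
$$\frac{w}{q_{i+1}}\le\frac{C\nu}{m}\cdot\frac{B_i^3e^{-\delta B_i}}{B_{i+1}}=o\Big(\frac{\mu^2}{B_{i+1}}\Big).\tag{12}$$
For large $C_0$, Lemma A.4 therefore gives each $\Delta_j^{(i+1)}$ exponent $3\min(B_{i+1},\ell)$ at level $\delta\mu$. Hence
$$\mathbb E\sum_j\psi\big(\Delta_j^{(i+1)}/(\delta\mu)\big)\le10p\,(e^{-3B_{i+1}}+e^{-3\ell}).$$
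By (8) and Markov's inequality, (11) holds at $i+1$ except with probability
$$10e^{-B_{i+1}}+10e^{-\ell}+2e^{-3s\ell}.$$
These probabilities sum to $o(1)$, which proves (11). Moreover, (12) and the second moment bound of Lemma A.4 give $\sum_{i\ge2}\|\Delta^{(i)}_S\|^2=o_P(s\mu^2)$.

*The error.* Since $B_R\ge\ell$, we have $k_R=o(s)$. Off the support, the squared error is therefore $\lambda^2N_R=o_P(s\mu^2)$.

For $j\in S$, let $i$ be the last round in which $T_j^{(i)}$ was computed. Whether $j$ was discarded or kept, $|\hat\beta_j-\beta_j|\le\lambda+|T_j^{(i)}-\beta_j|$. Thus
$$\|(\hat\beta-\beta)_S\|\le\lambda\sqrt s+\|(T^{(1)}-\beta)_S\|+\|\zeta_S\|+\Big(\sum_{i\ge2}\|\Delta^{(i)}_S\|^2\Big)^{1/2}.$$
The last three terms are $o_P(\mu\sqrt s)$, which proves (10). ∎

### Proof of Theorem 3.4

Put $\Sigma=X^\top X/n$ and $L=a+\log\ell$. Given $\hat z$, let $D(\hat z)$ minimize $\|\hat z-\Sigma b\|_{(2s)}$ over $s$-sparse $b$. This is a variant of the Dantzig selector (Candès and Tao, 2007).

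Suppose $\|\hat z-\Sigma\beta\|_{(2s)}\le\rho$, and put $v=\beta-D(\hat z)$. Then $\eta\|v\|^2\le v^\top\Sigma v\le2\rho\|v\|$, so
$$\|v\|\le2\rho/\eta,\qquad v^\top\Sigma v\le4\rho^2/\eta.\tag{13}$$
It is therefore enough to achieve $\rho\le C\theta_2$.

We use four independent refinements, each with $q=\lfloor m/8\rfloor$. Suppose a refinement estimates at most $p$ functionals $u^\top z$, all satisfying $\|u\|^2\|\zeta\|^2\le w$. By Lemmas A.4 and A.3(ii), its error vector $\Delta$ satisfies, with high probability,
$$\|\Delta\|_{(2s)}^2\le Cs\ell w/m.\tag{14}$$

*Splitting the design.* Let $H$ project onto $d=\lceil\nu n/\ell\rceil$ leading eigenvectors of $XX^\top$. By (S), $d\to\infty$. Put $X_1=HX$ and $X_2=(I-H)X$. For $i=1,2$, define
$$\Sigma_i=X_i^\top X_i/n,\qquad z_i=X_i^\top y/n=\Sigma_i\beta+\zeta_i.$$
Then $\Sigma=\Sigma_1+\Sigma_2$. Since $\operatorname{tr}\Sigma\le p$, (4) gives $\|\Sigma_2\|_{op}\le p/d\le e^L$.

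The coordinates of $\zeta_i$ are centered Gaussian with variance at most $1/n$. With high probability,
$$\|\zeta_i\|_{(2s)}^2\le Cs\ell/n,\quad\|\varepsilon\|^2\le2n,\quad\|H\varepsilon\|^2\le2d,\quad\|\zeta_2\|^2\le2p/n.$$
The first bound is Lemma A.3(ii). The last holds because $\|\zeta_2\|^2$ has mean at most $p/n$ and variance at most $2p^2/(dn^2)$.

*First round.* Refine $Hy$ and use $u=Hx_j/n$ to estimate the coordinates of $z_1$. Here $w=2d/n\le4\nu/\ell$. By (14), the estimate $\hat z_1$ satisfies $\|\hat z_1-\Sigma_1\beta\|_{(2s)}\le C\theta_2$.

In the same round, form two estimates $\hat z_2$ and $\bar z_2$ of $z_2$ by independent refinements. If $p\ge n$, refine $y$ and use $u=(I-H)x_j/n$. If $p<n$, refine $z_2$ and use coordinate vectors. In either case we may take $w=2\nu$.

Put $\beta^0=D(\hat z_1+\hat z_2)$. By (14), the bounds (13) hold for $\beta^0$ with $\rho=C\theta_1$. If $\ell\le10L$, then $\theta_1^2\le10\theta_2^2$, and we return $\beta^0$.

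Assume from now on that $\ell>10L$. Then $L_2=L$ and $s\le pe^{-10L}$. Put $f=\Sigma_2(\beta-\beta^0)$. Since $\theta_1^2\le\ell\theta_2^2\le e^L\theta_2^2$, (13) gives
$$\|f\|^2\le\|\Sigma_2\|_{op}\,(\beta-\beta^0)^\top\Sigma(\beta-\beta^0)\le Ce^{2L}\theta_2^2/\eta.\tag{15}$$

Let $\Delta=\bar z_2-z_2$. Given $y$, it is independent of $f$. Take $\lambda=C_2\theta_2/\sqrt s$, where $C_2$ is an absolute constant so large that every $\Delta_j$ and $\zeta_{2,j}$ has exponent $5L$ at level $\lambda$. Define
$$K=\{j:|(\bar z_2-\Sigma_2\beta^0)_j|>3\lambda\}=\{j:|f_j+\zeta_{2,j}+\Delta_j|>3\lambda\}.$$
For each $j\in K$, one of the three summands exceeds $\lambda$ in absolute value. By (15), with high probability,
$$|K|\le Cse^{2L}/\eta+O_P(pe^{-5L})\le pe^{-4L}.$$

*Second round.* Refine $z_{2,K}$. By Lemma A.3(iii) and (4),
$$\|\zeta_{2,K}\|^2\le CL(p/n)e^{-4L}\le\nu/\ell.$$
By (14), the result estimates $(\Sigma_2\beta)_K$ to within $C\theta_2$ in the norm $\|\cdot\|_{(2s)}$.

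Outside $K$, estimate $\Sigma_2\beta$ by $\Sigma_2\beta^0$. The error there is $-f_{K^c}$. If $j\notin K$ and $|\Delta_j|\le\lambda$, then $|f_j|\le4\lambda+|\zeta_{2,j}|$. For the remaining coordinates, conditional independence and (15) give
$$\sum_jf_j^2\,1\{|\Delta_j|>\lambda\}=O_P(e^{-5L}\|f\|^2)=o_P(\theta_2^2).$$
Hence $\|f_{K^c}\|_{(2s)}\le C\theta_2$ with high probability.

Adding $\hat z_1$ to this estimate of $\Sigma_2\beta$ gives a vector $\hat z$ with $\|\hat z-\Sigma\beta\|_{(2s)}\le C\theta_2$. By (13), $D(\hat z)$ has the claimed error. ∎
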